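# The Price of a Small and Useful Horn Weakening

Claude

*Autonomous unpublished manuscript*

## Abstract

A Horn weakening of a propositional theory is useful when it is short and answers many of the queries that users pose. Hill-climbing can find a locally optimal one. We ask how many calls to a theorem prover are needed to find a *globally* competitive one, and how fast this number falls as the weakening is allowed to grow. Suppose there are $n$ atoms, and we must nearly match the coverage of the best $k$-clause weakening using at most $K$ clauses. *(i)* For $K=O(nk^\beta)$ we give a learner, GlobComp, whose time and number of calls are essentially $e^{\gamma(\beta)n}$, where $\gamma(\beta)=\max_x[H(x^\beta)-xH(x^{\beta-1})]$ and $H$ is the binary entropy. Squaring the size thus reduces the cost from $2^n$ to about $1.304^n$. *(ii)* This base is optimal for every $\beta$, even if the prover accepts arbitrary formulas and returns countermodels. *(iii)* For larger $K$, the optimal number of calls $T$ satisfies $\log_2T\cdot\log_2K\sim n\ln k$, until it reaches a floor of $2^{(1+o(1))\sqrt{n\ln k}}$.

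## 1 Introduction

A *weakening* of a theory $\Sigma$ is a Horn theory $W$ over the same atoms such that $\Sigma\models W$. Selman and Kautz [SK91] proposed computing one in advance, so that the queries it entails can later be answered quickly. The strongest weakening may be exponentially large. Greiner and Schuurmans [GS92] therefore bound the number of clauses, and score a weakening by its *coverage*: the probability that it entails a random query. Their AdComp algorithm climbs to an approximate local optimum of this score.

We study the cost of competing with the global optimum. Our learner sees sample queries, and may *test* a clause by asking a prover whether $\Sigma$ entails it. About $2^n$ tests always suffice, since the learner can try every Horn clause. Three issues arise in trying to do better.

**Issue 1: Competing with a fragment.** Horn theories can be learned efficiently from various oracles [AFP92, FP93], and there are related methods for the strongest weakening of a non-Horn theory [BHO20, BKOT23]. The closest to our setting, [BHO20], uses entailment tests, and its cost is polynomial in the size of the *whole* strongest weakening. That bound does not help when $k$ useful clauses lie among exponentially many useless ones.

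**Issue 2: Plateaus.** A query may need a long chain of new clauses, none of which improves coverage by itself. A global guarantee requires a score that rewards partial progress.

**Issue 3: Correlated atoms.** The learner must find entailed clauses whose bodies often hold. If the atoms hold independently, this is a weighted subset minimization problem. Esmer, Kulik, Marx, Neuen and Sharma [EKM+22, EKM+23] determined the oracle complexity of $\beta$-approximation for such problems. The base is $1+(\beta-1)^{\beta-1}/\beta^\beta$, which is $1.25$ at $\beta=2$. For arbitrary distributions one can intersect sampled sets, as Hunter, Milojević, Sudakov and Tomon [HMST24, HMST26] do, in complemented form, for set disjointness. This gives base $2^{1/(\beta-1)}$, which saves nothing at $\beta=2$. The true base lies strictly between these two values.

Section 2 presents GlobComp and states our bounds. Section 3 treats very large weakenings and other extensions. The longer proofs are in Appendices A–C.

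## 2 The GlobComp Algorithm

### 2.1 Our Approach

**Weakenings and queries.** Let $V=\{1,\dots,n\}$ be the atoms, and identify an assignment with its set of true atoms. A Horn clause $B\to h$ has a body $B\subseteq V$ and a head $h\in V\cup\{\bot\}$. An assignment $X$ *violates* it if $B\subseteq X$ and $h\notin X$. A query $\sigma$ is a formula whose negation is a Horn theory; in particular, every clause is a query. Queries are drawn independently from an unknown distribution $P$. Put

$$\mathrm D[W]=\Pr_{\sigma\sim P}[W\models\sigma],$$

and let $\mathrm{Opt}_k$ be the largest value of $\mathrm D[W]$ over weakenings with at most $k$ clauses. The approximations of [GS92] also include a strengthening. It can be optimized separately and need be no larger than $\Sigma$, so we leave it aside.

**Learners.** Fix $\epsilon\in(0,\frac12)$. A *$(k,K)$-learner* is a randomized procedure that samples from $P$ and accesses $\Sigma$ only through tests. For every $\Sigma$ and $P$ it must return, with probability at least $2/3$, a weakening $W$ with

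$$|W|\le K\qquad\text{and}\qquad \mathrm D[W]\ge \mathrm{Opt}_k-\epsilon .$$

Let $T(n,k,K)$ be the least worst-case number of tests made by such a learner.

**Depth.** If $W\not\models\sigma$, the Horn theory $W\wedge\neg\sigma$ has a least model, which we call the *state* of $\sigma$. The *depth* of $\sigma$ is the size of its state, or $n+1$ if $W\models\sigma$. States serve as counterexamples in [FP93, BHO20]. We use their average size in place of coverage, which resolves Issue 2.

**Lemma 1** *Let $W$ be a Horn theory and $Q$ a sample of queries.*

1. *Adding clauses to $W$ never lowers a depth. If an added clause is violated by the state of $\sigma$, the depth of $\sigma$ rises.*
2. *Suppose each Horn clause entailed by $\Sigma$ is violated by the states of less than a fraction $p$ of $Q$. Then no weakening with at most $k$ clauses exceeds the coverage of $W$ on $Q$ by more than $kp$.*

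**Proof:** A model of the enlarged theory and $\neg\sigma$ contains the old state, strictly so if that state violates an added clause. This gives part 1. For part 2, suppose $W^*\models\sigma$ and $W\not\models\sigma$. The state of $\sigma$ satisfies $\neg\sigma$, so it violates some clause of $W^*$. Sum over the clauses of $W^*$. □

### 2.2 GlobComp's Behavior

Let $H$ be the binary entropy in nats. For $\beta\ge1$, define

$$\gamma(\beta)=\max_{0\le x\le1}\big[\,H(x^\beta)-x\,H(x^{\beta-1})\,\big].\tag{1}$$

This function is continuous and takes values in $(0,\ln2]$. Some rounded values follow.

| $\beta$ | 1 | 1.5 | 2 | 3 | 10 |
|---|---|---|---|---|---|
| $e^{\gamma(\beta)}$ | 2 | 1.45 | 1.30 | 1.19 | 1.05 |

**Theorem 1** *Fix $\beta>1$ and $\eta\in(0,1]$. GlobComp always returns a weakening $W$ with $O(n(k/\epsilon)^\beta)$ clauses. With probability at least $1-\delta$, it has $\mathrm D[W]\ge\mathrm{Opt}_k-\epsilon$. It uses polynomially many samples, and its time and number of tests are at most $e^{(\gamma(\beta)+2\eta)n}$ times a polynomial in $n$, $k$, $1/\epsilon$, $\ln(1/\delta)$ and the query length.*

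Here a test or an operation on reals counts as one step. The next theorem shows that the base cannot be lowered.

**Theorem 2** *Fix $\beta\ge1$, and let $k\to\infty$ with $\ln k=o(n)$. Then*

$$T(n,k,k^\beta)\ \ge\ e^{(\gamma(\beta)-o(1))n}.$$

*This holds even if the learner is told $P$, may test arbitrary formulas, and receives the lexicographically first countermodel for each failed test.*

Take $k=n^d$ with $d$ large. By continuity of $\gamma$, no learner with output size $\mathrm{poly}(n)\,k^\beta$ has a base below $e^{\gamma(\beta)}$. If $k$ is superpolynomial and $\ln k=o(n)$, the factor $n$ in Theorem 1 is negligible, and for $\beta>1$ we obtain

$$T(n,k,k^\beta)=e^{(\gamma(\beta)+o(1))n}.$$

### 2.3 Statistical Foundations

We use the usual Occam argument [BEHW87]. There are at most $(n+1)2^n\le4^n$ Horn clauses, and hence at most $5^{nK}$ Horn theories with at most $K$ clauses. Draw a sample $Q$ of size

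$$m=\big\lceil 8\epsilon^{-2}\big(nK\ln5+\ln(4/\delta)\big)\big\rceil.\tag{2}$$

By Hoeffding's inequality, with probability at least $1-\delta/2$ it estimates all their coverages to within $\epsilon/4$. For $K\ge k$, it therefore suffices to come within $\epsilon/2$ of the best $k$-clause weakening on $Q$.

### 2.4 Finding a Good Clause

For a measure $\mu$ on assignments, write

$$\mu[B]=\sum_{X\supseteq B}\mu(X).$$

For a head $h$, let $\mu_h(X)$ be the fraction of $Q$ with state $X$ if $h\notin X$, and $0$ otherwise. Then $\mu_h[B]$ is the fraction of $Q$ whose states violate $B\to h$.

Suppose an unknown entailed clause $B^*\to h$ has $\mu_h[B^*]\ge p$. Every superset of $B^*$ also gives an entailed clause. Larger supersets are easier to guess, but they are violated less often. DrawBody balances these two effects. Below, $\gamma=\gamma(\beta)$.

```
Algorithm DrawBody(μ)
  B ← ∅;   w(X) ← 1 for each X in the support of μ
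  For i = 1, ..., n
     U ← η·n · (sum of μ(X)·w(X) over all X lacking i)
     y ← 1 − exp(−γ − U)
     With probability 1 − y:
          add i to B;  w(X) ← 0 for each X lacking i
     Otherwise:
          skip i;      w(X) ← w(X)/y for each X lacking i
  Return B
```
*Figure 1: Drawing a clause body*

A state gains weight each time it survives a risk, which makes later steps protect it more.

**Lemma 2** *Let $\mu$ have total mass at most $1$, and let $\mu[B^*]\ge p>0$. Put*

$$q=\tfrac12\,p^\beta(\eta/2)^{\beta-1},\qquad \chi=(q/2)^{1+2/\eta}\,e^{-(\gamma+2\eta)n}.\tag{3}$$

*With probability at least $\chi$, DrawBody returns a set $B\supseteq B^*$ with $\mu[B]\ge q$.*

### 2.5 Finding a Good Weakening

GlobComp uses DrawBody to generate neighbors, and climbs on average depth.

```
Algorithm GlobComp(k, ε, δ)
  p ← ε/(2k);   q, χ as in Equation 3
  K ← ⌊(n+1)/q⌋;   M ← ⌈ ln(2(K+1)/δ) / χ ⌉
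  Draw a sample Q of the size in Equation 2;   W ← ∅
  Loop
     Compute the states of Q under W
     For each head h, M times:
        B ← DrawBody(μ_h)
        If μ_h[B] ≥ q, test whether Σ ⊨ B → h
     If some test succeeded, add one such clause to W
     Else return W
```
*Figure 2: The GlobComp algorithm*

## 3 Extensions

**Extension 1. Very large weakenings.** With $y=x^\beta$, the bracket in Equation 1 equals $\int_x^1-\ln(1-y/t)\,dt$. We also have the inequality familiar from Bloom filters [Blo70]:

$$\ln z\cdot\ln(1-z)\le(\ln2)^2\qquad(0<z<1).\tag{4}$$

Together these give $(1-2^{-1/\beta})\ln2\le\gamma(\beta)\le(\ln2)^2/(\beta-1)$. Substituting $\beta=\ln K/\ln k$ suggests that $\log_2T\cdot\log_2K\sim n\ln k$ when $\beta$ is large. This is correct up to a threshold, beyond which extra space no longer helps.

**Theorem 3** *Let $k\to\infty$, $\ln k=o(n)$ and $\ln K/\ln(nk)\to\infty$, with $K=\infty$ allowed. Then*

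$$\log_2T(n,k,K)=(1+o(1))\,\frac{n\ln k}{\min\{\log_2K,\ \sqrt{n\ln k}\,\}}.$$

In this range we cannot afford a fresh search for every clause. The learner instead chooses tests for which both answers are useful: success advances many queries, and failure eliminates many candidate bodies. The next lemma supplies such tests.

**Lemma 3** *Let $\mu$ have total mass at most $1$, and let $\pi$ be a distribution on bodies with $E_\pi\,\mu[B]\ge p>0$. Let $0<\eta\le1$, $a\ge35/\eta^3$, $b>0$ and $ab\ge n\ln(1/p)$. Put $\zeta=\frac{\eta p}{10}(n+1)^{-32/\eta^3}$. Then some $A\subseteq V$ satisfies*

$$\mu[A]\ge\zeta\,2^{-(1+\eta)a}\qquad\text{and}\qquad \pi\{B:B\subseteq A\}\ge\zeta\,2^{-(1+\eta)b}.$$

The argument of [HMST24, HMST26] gives this up to constant factors in the exponents, whereas Theorem 3 needs the exact constant. Our proof uses mutual information as a budget. See [BGK15] for an earlier use of that quantity in upper bounds for disjointness.

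**Extension 2. Conjunctive queries.** The queries in [GS92] may also be conjunctions of ours. If there are at most $t$ conjuncts, add their depths, and use the state of the first conjunct not yet entailed. Lemma 1 is unchanged, so Theorem 1 holds with the size bound multiplied by $t$.

**Extension 3. Short input theories.** The hard theories for Theorem 2 consist of at most $k$ clauses and a constraint "at most $(1-y)n_0$ of the $n_0$ main atoms are true". We can encode this constraint by a polynomial-size CNF, with an arbitrarily small loss in the exponent, even if the learner may use the auxiliary atoms.

Let $\ell=\lceil\log_2(n_0+1)\rceil$, and split the main atoms into blocks of size at most $d\ell$, for a large constant $d$. Record an $\ell$-bit running total after each block, representing each bit as the exclusive-or of two auxiliary atoms. This takes $n_0^{O(d)}$ clauses and at most $2n_0/d+2\ell$ auxiliary atoms.

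A set $B$ of at most $(1-y)n_0$ main atoms now extends to two models with complementary auxiliary values. Their intersection is $B$, so $B$ satisfies every Horn consequence of the constraint. Hence any entailed Horn clause violated by a set of main atoms has more than $(1-y)n_0$ main atoms in its body. The proof of Theorem 2 therefore goes through with $n_0$ in place of $n$.

**Future Work.** Three limitations remain. First, for $k=n^d$ and $\beta-1/d>1$, our bounds place the exponent of $T(n,k,k^\beta)$ only between $\gamma(\beta)$ and $\gamma(\beta-1/d)$. We do not know whether the factor $n$ in Theorem 1 is needed. Second, Theorem 3 bounds tests but not computation. Third, our lower bounds concern learners that consult a prover. They do not cover methods that inspect the clauses of $\Sigma$, as AdComp's resolution steps do.

## 4 Conclusion

The size bound in [GS92] was introduced to limit the cost of answering queries. We have shown that it also sets the number of prover calls needed for globally competitive compilation. Allowing $\mathrm{poly}(n)\,k^\beta$ clauses lowers the base of that number from $2$ to exactly $e^{\gamma(\beta)}$, and a hill-climber with a simple random neighborhood comes arbitrarily close to this base. Further space continues to help until the size and the number of tests both reach about $2^{\sqrt{n\ln k}}$.

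## A Proof of Theorem 1

**Proof of Lemma 2:** Let $d(\theta\|y)$ be the binary relative entropy. For $0<x<1$, $y=x^\beta$ and $\theta=x^{\beta-1}$, expanding both sides gives

$$x\,d(\theta\|y)+(1-x)\ln\frac1{1-y}=H(y)-xH(\theta)\le\gamma.\tag{5}$$

Let $\nu$ be the law of a run of DrawBody. We compare it with a *guided* law $G$, which computes $U$, $y$ and the weights in the same way but chooses differently. At each step put $x=y^{1/\beta}$ and $\theta=x^{\beta-1}$. Under $G$, an atom of $B^*$ is always added, and any other atom is skipped with probability $\theta$. Every guided run therefore has $B\supseteq B^*$. All expectations below are under $G$.

Let $L_i$ be the log-likelihood ratio of $G$ to $\nu$ for the first $i$ choices. Let $Z_i$ be the value of $\eta n\sum_X\mu(X)w(X)$ after those choices. Define

$$\xi_i=(L_i+Z_i)-(L_{i-1}+Z_{i-1})-\gamma .$$

Since $L_0=0$ and $Z_0\le\eta n$,

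$$L_n+Z_n\le(\gamma+\eta)n+\sum_i\xi_i.\tag{6}$$

*One step.* Condition on the first $i-1$ choices, and recall that $\ln\frac1{1-y}=\gamma+U$. If $i\in B^*$, then $L$ rises by $\gamma+U$ and $Z$ falls by $U$, so $\xi_i=0$. If $i\notin B^*$, then

$$\xi_i=\begin{cases}\xi^+=\ln(1/x)+U(1/y-1)-\gamma&\text{with probability }\theta,\\ \ln(1-\theta)&\text{with probability }1-\theta.\end{cases}$$

In this case the expected change in $L$ is $d(\theta\|y)$, and that in $Z$ is $U(1/x-1)$. By Equation 5,

$$x\,E[\xi_i]=x\,d(\theta\|y)+(1-x)(\gamma+U)-\gamma\le0 .$$

It follows that $-\gamma\le\xi^+\le-\frac{1-\theta}{\theta}\ln(1-\theta)\le1$. Also $(1-\theta)\ln^2(1-\theta)\le4/e^2<1$. So in all cases, conditionally on the past,

$$E[\xi_i]\le0,\qquad \xi_i\le1,\qquad E[\xi_i^2]\le2.\tag{7}$$

*Enough states survive.* We have $E[L_n]\ge0$, because it is a relative entropy. Equations 6 and 7 then give

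$$E\sum_X\mu(X)w(X)\le(\gamma+\eta)/\eta\le2/\eta$$

for the final weights.

Now fix $X\supseteq B^*$. Its weight changes only at atoms outside $X$, and these lie outside $B^*$. At such an atom, $w(X)^{1-1/\beta}$ is multiplied by $1/\theta$ with probability $\theta$, and by $0$ otherwise. Hence $E[w(X)^{1-1/\beta}]=1$ at the end.

A state has positive final weight exactly when it contains $B$. Hölder's inequality therefore gives

$$p\le E\sum_X\mu(X)\,w(X)^{1-1/\beta}\,\mathbf 1[B\subseteq X]\le(2/\eta)^{1-1/\beta}\,\big(E\,\mu[B]\big)^{1/\beta}.$$

Thus $E\,\mu[B]\ge2q$. Since $\mu[B]\le1$, we get $G\{\mu[B]\ge q\}\ge q$.

*Removing the guide.* We have $e^z\le1+z+z^2$ for $z\le1$. Equation 7 then gives $E\exp(\frac\eta2\sum_i\xi_i)\le e^{\eta^2n/2}$. By Markov's inequality,

$$G\Big\{\sum_i\xi_i>\eta n+\tfrac2\eta\ln\tfrac2q\Big\}\le q/2 .$$

By Equation 6, there is consequently a set of guided runs, of $G$-probability at least $q/2$, on which

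$$\mu[B]\ge q\qquad\text{and}\qquad L_n\le(\gamma+2\eta)n+\tfrac2\eta\ln\tfrac2q .$$

The $\nu$-probability of each such run is $e^{-L_n}$ times its $G$-probability. The set therefore has $\nu$-probability at least $\chi$. □

**Proof of Theorem 1:** Every added clause has passed a test, so $W$ is a weakening. By Lemma 1, each addition raises the average depth on $Q$ by at least $q$. Depths lie in $[0,n+1]$, so there are at most $K=O(n(k/\epsilon)^\beta)$ additions and $K+1$ iterations. Each iteration calls DrawBody $(n+1)M$ times, which gives the stated cost.

Suppose that in some iteration an entailed clause $B^*\to h$ has $\mu_h[B^*]\ge p$. By Lemma 2, the algorithm stops in that iteration with probability at most $(1-\chi)^M\le\delta/(2(K+1))$. So with probability at least $1-\delta/2$, no such clause exists at termination. By Lemma 1, $W$ is then within $kp=\epsilon/2$ of the best $k$-clause weakening on $Q$. Since $K\ge k$, Subsection 2.3 completes the proof. □

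## B Proof of the Lower Bounds

As in [EKM+22], we hide random sets behind a cardinality threshold. The larger base comes from our choice of query distribution.

**Lemma 4** *Fix $y\in(0,1)$. Let $r,s,k$ be positive integers depending on $n$, with $r=o(n)$, $s\le(1-y)n$ and $k\,(1-\frac s{n-r})^r\to\infty$. Put*

$$\rho=\binom{\lfloor(1-y)n\rfloor}{s}\Big/\binom ns .$$

*For all large $n$, if a $(k,K)$-learner makes at most $T\le1/(nk\rho)$ tests, then*

1. *$Ky^r\ge1/2$, even with the extra powers in Theorem 2; and*
2. *$Ty^r\ge(1-2\epsilon)/4$, if it uses ordinary clause tests.*

**Proof:** To generate a query, draw $r$ atoms independently and uniformly. Let $X_\sigma$ be the set of atoms not drawn, and let $\sigma$ be $X_\sigma\to\bot$. We use this $P$ for every theory below, so revealing it tells the learner nothing about $\Sigma$.

Let $\Sigma_0$ have as its models the sets of size at most $(1-y)n$. A non-tautological clause entailed by $\Sigma_0$ has more than $(1-y)n$ negated atoms, since otherwise those atoms would form a countermodel. For $X_\sigma$ to falsify the clause, all $r$ draws must miss these atoms. Hence

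$$\Sigma_0\models C\quad\Longrightarrow\quad\Pr_\sigma[X_\sigma\text{ falsifies }C]\le y^r.\tag{8}$$

Form $\Sigma_1$ by adding clauses $B_1\to\bot,\dots,B_k\to\bot$, where the $B_j$ are independent uniform $s$-sets. For every query,

$$\Pr[B_j\subseteq X_\sigma]\ge\binom{n-r}s\Big/\binom ns=\prod_{i=0}^{r-1}\Big(1-\frac s{n-i}\Big)\ge\Big(1-\frac s{n-r}\Big)^r .$$

The expected fraction of queries missed by all $k$ clauses therefore tends to $0$. By Markov's inequality, $\Sigma_1$ has $\mathrm{Opt}_k=1-o(1)$ with probability $1-o(1)$.

Run the learner on $\Sigma_0$ and on $\Sigma_1$ with the same coins and samples. Let $W_0$ be its output on $\Sigma_0$. That run is independent of the $B_j$. A test that succeeds on $\Sigma_0$ also succeeds on $\Sigma_1$. For a failed test, the first countermodel contains some $B_j$ with probability at most $k\rho$. Otherwise it is also the first countermodel for $\Sigma_1$.

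The two runs thus agree with probability at least $1-Tk\rho\ge1-1/n$. Correctness on $\Sigma_1$ gives

$$\Pr\big[\,\mathrm D[W_0]\ge1-\epsilon-o(1)\,\big]\ge2/3-o(1).\tag{9}$$

*Part 1.* With probability at least $2/3$, $W_0$ is a weakening of $\Sigma_0$ with at most $K$ clauses. It can entail $\sigma$ only if $X_\sigma$ falsifies one of them, so Equation 8 gives $\mathrm D[W_0]\le Ky^r$. For large $n$ this event intersects the event in Equation 9. Hence $Ky^r\ge1-\epsilon-o(1)\ge1/2$.

*Part 2.* Draw $\sigma$ independently of the run. Let $\Sigma_\sigma$ have the models of $\Sigma_0$ together with $X_\sigma$. By Equation 8, the coupled runs on $\Sigma_0$ and $\Sigma_\sigma$ differ with probability at most $Ty^r$. No weakening of $\Sigma_\sigma$ entails $\sigma$, so

$$\Pr[W_0\models\sigma]\le\tfrac13+Ty^r.$$

By Equation 9, the left side is at least $\frac23(1-\epsilon)-o(1)$. Thus $Ty^r\ge(1-2\epsilon)/3-o(1)$. □

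**Proof of Theorem 2:** Choose $\beta'>\beta$ and $c\in(\beta/\beta',1)$. Let $x\in(0,1)$ attain $\gamma(\beta')$, and set

$$y=x^{\beta'},\qquad s=\lfloor(1-x)n\rfloor,\qquad r=\lceil c\ln k/\ln(1/x)\rceil=o(n).$$

Then $k(1-\frac s{n-r})^r=k^{1-c+o(1)}\to\infty$, while $k^\beta y^r\le k^{\beta-c\beta'}\to0$. Part 1 of Lemma 4 forces $T>1/(nk\rho)$. By Stirling's formula,

$$\frac1n\ln\frac1\rho\ \longrightarrow\ H(x)-(1-y)H\Big(\frac{1-x}{1-y}\Big)=H(y)-xH(y/x)=\gamma(\beta').$$

The first equality follows by computing the entropy of $(y,\,x-y,\,1-x)$ in two ways. Now let $\beta'\downarrow\beta$. □

**Proof of the lower bound in Theorem 3:** Let $R=\min\{\log_2K,\sqrt{n\ln k}\}$. The hypotheses give $\ln(nk)=o(R)$, $R=o(n)$ and $R\le n\ln k/R$. Fix $c\in(0,1)$, and set

$$y=\tfrac12,\qquad r=\lceil R\rceil+2,\qquad s=\lfloor cn\ln k/r\rfloor=o(n).$$

Again $k(1-\frac s{n-r})^r=k^{1-c+o(1)}\to\infty$, and now $\rho\le2^{-s}$.

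Either $T>2^s/(nk)$, or both conclusions of Lemma 4 hold. In the latter case, part 1 gives $K>2^R$, so $R=\sqrt{n\ln k}=n\ln k/R$. Part 2 then gives $\log_2T\ge R-O(1)$. In both cases $\log_2T\ge(c-o(1))\,n\ln k/R$. Let $c\uparrow1$. □

## C Proof of the Upper Bound in Theorem 3

**Proof of Lemma 3:** Put

$$\alpha=a\ln2,\qquad\lambda=n(\ln2)^2/\alpha,\qquad\Delta=\eta^3\alpha/16 .$$

Then $\alpha\ge24/\eta^3$ and $\lambda\ln(1/p)\le b\ln2$.

Draw $(X,B)$ with probability proportional to $\mu(X)\pi(B)\mathbf 1[B\subseteq X]$. Each pair has probability at most $\mu(X)\pi(B)/p$. Mutual information is at most the relative entropy to any product measure of mass at most $1$, so $I(X;B)\le\ln(1/p)$.

We build $A$ one atom at a time and keep a *record*. Conditionally on the record before step $i$, define

$$u_i=\Pr[i\notin X],\qquad v_i=\Pr[i\in B],\qquad z_i=e^{-\lambda u_i},\qquad \ell_i=-\ln(1-z_i).$$

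Set $u_i=0$ on impossible records, and set $\ell_i=0$ whenever $u_i=0$.

Step $i$ includes $i$ in $A$ if $i\in B$, omits it if $i\notin X$, and otherwise includes it with probability $z_i$. It then appends this decision to the record, together with the integer

$$N_i=\lfloor c_i/\Delta\rfloor,\qquad\text{where } c_i=\sum_{j\le i,\ j\notin X}\ell_j .$$

We bound the two costs $c=c_n$ and $c'=\lambda\sum_{i\in B}u_i$.

*The cost $c'$.* Condition on the record before step $i$, and let $X_i,B_i,A_i$ be the membership bits of $i$. The bit $A_i$ depends on $(X,B)$ only through $(X_i,B_i)$. Hence

$$\begin{aligned}I(X;B)-I(X;B\mid A_i)&=I(X;A_i)+I(B;A_i)-I(X,B;A_i)\\&\ge I(X_i;A_i)+I(B_i;A_i)-I(X_i,B_i;A_i)\\&=I(X_i;B_i)-I(X_i;B_i\mid A_i).\end{aligned}$$

The last term vanishes, because $A_i=1$ forces $X_i=1$ and $A_i=0$ forces $B_i=0$. The pair $(X_i,B_i)$ never equals $(0,1)$, a value of probability $u_iv_i$ under the product of its marginals. Therefore $I(X_i;B_i)\ge-\ln(1-u_iv_i)\ge u_iv_i$.

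Given the record, $N_i$ is a function of $X$, so appending it cannot increase the conditional mutual information. Summing over the steps gives $\sum_iE[u_iv_i]\le\ln(1/p)$. Thus $E[c']\le b\ln2$, and

$$\Pr[c'>(1+\eta)b\ln2]\le\frac1{1+\eta}\le1-\frac\eta2.\tag{10}$$

*The cost $c$.* By Equation 4, $u_i\ell_i\le(\ln2)^2/\lambda$, so $\sum_iu_i\ell_i\le\alpha$ always. When $u_i>0$ we also have

$$\lambda u_i\ell_i^2=-\ell_i^2\ln(1-e^{-\ell_i})\le\frac{\ell_i^2}{e^{\ell_i}-1}\le1 .$$

Hence $\sum_iu_i\ell_i^2\le n/\lambda\le3\alpha$.

Let $\psi_i=(\mathbf 1[i\notin X]-u_i)\ell_i$ and $\Psi_i=\sum_{j\le i}\psi_j$. Given the record before step $i$, the variable $\psi_i$ has mean zero. Moreover, $\Psi_{i-1}$ is a function of that record plus the remainder $c_{i-1}-\Delta N_{i-1}\in[0,\Delta)$. It follows that $E[\Psi_{i-1}\psi_i]\le\Delta\,E[u_i\ell_i]$, and so

$$E[\Psi_n^2]\le3\alpha+2\Delta\alpha\le\eta^3\alpha^2/4 .$$

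Since $c\le\alpha+\Psi_n$, Markov's inequality gives

$$\Pr[c>(1+\eta)\alpha]\le\eta/4.\tag{11}$$

*Choosing $A$.* Let $\mathcal E$ be the event that $e^c\le2^{(1+\eta)a}$ and $e^{c'}\le2^{(1+\eta)b}$. By Equations 10 and 11, $\Pr[\mathcal E]\ge\eta/4$. On $\mathcal E$, the sequence $N=(N_i)$ is nondecreasing and bounded by $32/\eta^3$. It therefore takes at most $J=(n+1)^{32/\eta^3}$ values.

Once $N$ is fixed, each $z_i$ is a function of the earlier decisions. Let $\kappa_N(\cdot\mid X,B)$ be the distribution of $A$ produced by our rule with these functions. An outcome $(X,B,A,N)$ of positive probability has probability at most $\mu(X)\pi(B)\kappa_N(A\mid X,B)/p$. It also satisfies $B\subseteq A\subseteq X$ and

$$\kappa_N(A\mid X,B)=e^{c}\,\kappa_N(A\mid V,B)=e^{c'}\,\kappa_N(A\mid X,\emptyset).$$

Use the first identity and sum over $X\supseteq A$. For any $q>0$,

$$\Pr\big[\mathcal E,\ \mu[A]<q\big]\le\frac{2^{(1+\eta)a}}p\sum_{N,B}\pi(B)\sum_{A:\,\mu[A]<q}\kappa_N(A\mid V,B)\,\mu[A]\le\frac{J\,2^{(1+\eta)a}\,q}p .$$

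For $q=\zeta2^{-(1+\eta)a}$, this bound is $\eta/10$. In the same way, the second identity and a sum over $B\subseteq A$ give

$$\Pr\big[\mathcal E,\ \pi\{B':B'\subseteq A\}<\zeta2^{-(1+\eta)b}\big]\le\eta/10.$$

Since $\eta/4>2\eta/10$, some $A$ satisfies both conclusions. □

**Proof of the upper bound in Theorem 3:** Let $R$ be as in Appendix B, and fix $\eta\in(0,\frac14)$. Put

$$p=\frac\epsilon{4k},\qquad a=(1-2\eta)R,\qquad b=\frac{n\ln(1/p)}a .$$

For large $n$, Lemma 3 applies. Call its two lower bounds $q$ and $g$, respectively. Since $\ln(1/\zeta)=o(R)$, we have $k\le(n+1)/q\le2^R\le K$ for large $n$. Draw $Q$ as in Equation 2, with size bound $\lfloor(n+1)/q\rfloor$ and $\delta=1/3$.

The learner starts with $W=\emptyset$ and works in epochs. At the start of an epoch it computes the states of $Q$, freezes them, and declares every query unmarked. For each head $h$ in turn, it lists all $2^n$ bodies and repeats these steps.

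1. Form $\mu_h$ from the unmarked queries only, still dividing by $|Q|$. Delete each listed $B$ with $\mu_h[B]<p$. If the list is empty, go to the next head.
2. Apply Lemma 3 with $\pi$ uniform on the list, and test the resulting clause $A\to h$.
3. On success, add the clause to $W$ and mark the queries whose frozen states violate it. On failure, delete every $B\subseteq A$, since none of them gives an entailed clause.

The learner halts after an epoch that marks less than a fraction $p$ of $Q$.

*Coverage.* Within an epoch, $\mu_h[B]$ only decreases. So at the end, each entailed Horn clause is violated by unmarked states of total mass less than $p$. In the last epoch, the marked states also have mass less than $p$. By Lemma 1, the weakening at the start of that epoch was already within $2kp=\epsilon/2$ of the best $k$-clause weakening on $Q$. Adding clauses does not lower coverage.

*Size.* Each success newly marks at least a fraction $q$ of $Q$, and each query marked in an epoch gains depth during it. There are thus at most $(n+1)/q\le2^R$ successes in all. By Subsection 2.3, the procedure is a $(k,K)$-learner.

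*Tests.* Every epoch but the last raises the average depth by at least $p$, so there are at most $(n+1)/p+1$ epochs. Each failure deletes at least a fraction $g$ of the list, so there are at most $n/g+1$ failures per head and epoch. Hence

$$T\le2^R+(nk)^{O(1)}\,2^{(1+\eta)b}.$$

Since $R\le n\ln k/R$ and $\ln(nk)=o(R)$, this gives

$$\log_2T\le\Big(\frac{1+\eta}{1-2\eta}+o(1)\Big)\frac{n\ln k}R .$$

Let $\eta\downarrow0$. □
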